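# HORSESHOES IN NONMETRIC MULTIDIMENSIONAL SCALING WITH SMALL ERRORS

Claude

*Autonomous unpublished manuscript*

Nonmetric multidimensional scaling (MDS) represents objects by points whose distances follow the rank order of observed dissimilarities. Kendall found that it bends ordered data into a "horseshoe." We determine the limiting shapes of the global minimizers of Kruskal's stress as the sample grows and the errors in the dissimilarities tend to zero. For $n$ objects drawn uniformly from an interval, with independent errors of constant variance and of size much larger than $(\log n/n)^2$, the limit in every output dimension of at least two is a plane circular arc of about $156^\circ$. If the errors grow with distance, the two-dimensional limits are arcs between this one and a semicircle. These results follow from a variational formula for the shape. For uniform data and constant variance, declaring the largest 6% of the dissimilarities tied removes the horseshoe from the two-dimensional output. When the objects fill a convex region of dimension two or more, no bending occurs, even if the output dimension is too large.

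*Key words and phrases.* Horseshoes, nonmetric multidimensional scaling, stress, ordinal embedding, seriation, screw lines.

**1. Introduction.** When objects with a latent linear order are scaled into the plane, they tend to fall along a horseshoe. Kendall (1970, 1971) met this phenomenon in archaeological seriation while using the nonmetric method of Shepard (1962) and Kruskal (1964). The textbook explanation is that short distances are measured well and long ones badly [Mardia, Kent and Bibby (1979), page 412].

The existing mathematics of horseshoes concerns eigenvector methods. Diaconis, Goel and Holmes (2008) represent the loss of long-range information by the transformation $1-e^{-x}$, and show that classical MDS of equally spaced points then has approximately trigonometric coordinates. De Leeuw (2007) gives a direct matrix treatment, and Bavaud (2011) illustrates the effect of other transformations. This mechanism cannot account for a horseshoe in Kruskal's method, whose output is unchanged by any strictly increasing transformation. Given the matrix $1-e^{-|i-j|/n}$, that method fits a straight line perfectly.

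Shepard (1974) pointed out that a line can be bent as far as a semicircle without changing the order of its distances, and that a program can use this freedom to fit errors. This leaves open whether the best fit stays bent in large samples, and what its shape is. We answer both questions for small independent errors. The bending persists, and its limiting size does not depend on the overall size of the errors.

The closest rigorous work is on ordinal embedding. Kleindessner and von Luxburg (2014) and Arias-Castro (2017) show that distance comparisons determine a large configuration approximately, up to similarity; see Coda and Arias-Castro (2026) for the sphere. Those Euclidean results concern exact solutions in the dimension of the latent space. For convex regions we treat approximate solutions, measured by Kruskal's own criterion, in any larger dimension as well. Uniqueness survives unless the latent space is an interval. In that case the solutions are the screw lines of von Neumann and Schoenberg (1941), and the errors choose among them.

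Section 1.1 gives an example and Section 1.2 defines the method. Section 2 sets out the model, and Section 3 states the main results. Section 4 examines what happens when only local information is kept. Proofs are collected in the Appendix.

1.1. *An example.* Draw $t_1,\dots,t_n$ uniformly from $[0,1]$ and observe
$$|t_i-t_j|+\sigma\varepsilon_{ij},$$
where the $\varepsilon_{ij}$ are independent standard normal variables. Take $\sigma=n^{-1.9}$, far below the typical gap between neighboring objects. These data are very nearly the distances of a straight line, and long distances are as accurate as short ones. Nevertheless, the best nonmetric fit converges to a circular arc of about $156^\circ$. The same plane arc appears if we ask for three dimensions or for ten. Its stress is asymptotically $2.41\sigma$, against $2.45\sigma$ for the best fit on a line.

1.2. *Nonmetric scaling.* Let $\delta_e$ be dissimilarities indexed by the $N=\binom n2$ pairs $e=\{i,j\}$. A configuration $y_1,\dots,y_n\in\mathbb R^m$, not all equal, has distances $d_{ij}=|y_i-y_j|$. Its *stress* $S$ is defined by
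$$S^2=\min_{\hat d}\frac{\sum_e(d_e-\hat d_e)^2}{\sum_e d_e^2},\tag{1.1}$$
where the minimum is over arrays such that $\hat d_e\le\hat d_{e'}$ whenever $\delta_e<\delta_{e'}$. This is Kruskal's first formula with his primary treatment of ties: tied pairs need not receive equal fitted values. The optimal $\hat d$ lies between $0$ and $\max d_e$. We write $r_e=d_e-\hat d_e$ for the residuals.

Stress is unchanged by similarities. We therefore *normalize* configurations so that $\sum y_i=0$ and $N^{-1}\sum d_e^2=1$. A minimizer exists by compactness. Throughout, "minimizer" means global minimizer, and $m$ is fixed as $n\to\infty$.

**2. A model for the dissimilarities.** Let $\Omega\subset\mathbb R^k$ be bounded, open and convex, with $k\le m$. When $k=1$, take $\Omega=(0,1)$. The objects have latent positions $t_1,\dots,t_n\in\overline\Omega$, which may depend on $n$. Their empirical distribution converges weakly to a law with a density $f$ that is positive on $\Omega$. Put $x_{ij}=|t_i-t_j|$. Let $T,T'$ be independent with density $f$, and put $X=|T-T'|$.

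Up to an unknown strictly increasing transformation, we observe
$$\delta_{ij}=\min(\Delta_{ij},h).$$
Here $\Delta_{ij}$ is a measurement of $x_{ij}$, and $h$ is a horizon beyond which all pairs look alike. Either $0<h<\operatorname{diam}\Omega$ or $h=\infty$. Write $\bar h=\min(h,\operatorname{diam}\Omega)$. Our first theorem needs only that
$$\max_i\frac1n\#\{j:|\Delta_{ij}-x_{ij}|>a\}\longrightarrow0\qquad\text{for every }a>0.\tag{2.1}$$

The finer results concern $k=1$ and the following *independent error model*. The measurements satisfy
$$\varphi(\Delta_{ij})=\varphi(x_{ij})+\sigma\,\tau(x_{ij})\,\varepsilon_{ij}.\tag{2.2}$$
The function $\varphi$ is $C^1$ with $\varphi'>0$ on $[0,1]$, and is extended linearly to $\mathbb R$. The function $\tau$ is continuous on $[0,1]$ and positive on $(0,1]$. The $\varepsilon_{ij}$, $i<j$, are i.i.d. and independent of the positions, with a continuous distribution function, mean zero and variance one. Finally, $\sigma=\sigma_n\to0$, and one of the following holds:

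- *Equal spacing*: $t_i=i/n$, so that $f=1$, and $n\sigma\to\infty$.
- *Random sampling*: the $t_i$ are i.i.d. with a density $f$ that is continuous and positive on $[0,1]$, and $n^2\sigma/\log^2n\to\infty$.

We call $s=\tau/\varphi'$ the *error profile*. Indeed,
$$|\Delta_e-x_e|\le C\sigma|\varepsilon_e|,\qquad \Delta_e=x_e+\sigma s(x_e)\varepsilon_e+o(\sigma),\tag{2.3}$$
the second relation holding uniformly for bounded $\varepsilon_e$. An increasing profile means that long distances are known less well than short ones. For example, adding errors of constant variance to $1-e^{-x}$ gives $s(x)=e^x$.

Some lower bound on $\sigma$ is necessary. With equal spacing, bounded errors and $n\sigma\to0$, no two distinct distances are eventually reversed, so the straight line has zero stress. With random sampling, $n^{-2}$ is the typical gap between consecutive distances.

**3. Analysis of the stress.**

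3.1. *The possible shapes.* A *screw line* in $\mathbb R^m$ is a curve congruent to
$$t\mapsto(a_0t,\ a_1\cos2\kappa_1t,\ a_1\sin2\kappa_1t,\ a_2\cos2\kappa_2t,\ a_2\sin 2\kappa_2t,\dots),$$
with at most $m$ coordinates that are not identically zero. It satisfies $|\gamma(t)-\gamma(t')|=g(|t-t'|)$, where the *chord function* $g$ is given by
$$g(x)^2=a_0^2x^2+4\sum_ja_j^2\sin^2\kappa_jx.\tag{3.1}$$
Call it *admissible* if $g$ is nondecreasing on $[0,\bar h]$ and, when $h<1$, also $g\ge g(h)$ on $[h,1]$.

In the plane, the admissible curves are the circular arcs of angle $2\kappa$, traversed at constant speed. Their chord functions are proportional to
$$\frac{\sin\kappa x}{\kappa},\qquad 0\le\kappa\le\frac{\pi}{1+\bar h}.\tag{3.2}$$
The value $\kappa=0$ stands for the straight line.

For $k=1$, let $\mathcal A_m$ be the set of admissible screw lines. For $k\ge2$, let it be the set of similarities from $\overline\Omega$ into $\mathbb R^m$. In both cases we impose the normalization $\mathbb E\gamma(T)=0$ and $\mathbb E|\gamma(T)-\gamma(T')|^2=1$.

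THEOREM 3.1. *In the setting of Section 2, assume (2.1).*

1. *Every sequence of normalized configurations with $S\to0$ satisfies*
$$\inf_{\gamma\in\mathcal A_m}\frac1n\sum_i|y_i-\gamma(t_i)|^2\to0.$$
2. *Normalized minimizers of the stress satisfy $S\to0$ and*
$$\inf_{\gamma\in\mathcal A_m}\max_i|y_i-\gamma(t_i)|\to0.$$

Thus Kruskal's method is uniformly consistent, under (2.1), for convex regions of dimension at least two. This holds for every horizon and every $m\ge k$. For an interval, a good fit in the plane must be nearly circular, but its angle is not yet determined.

3.2. *The shape chosen by the errors.* An error $\sigma s(x)\varepsilon$ changes the fitted chord by about $\sigma s(x)g'(x)\varepsilon$. This suggests the functional
$$J(\gamma)=\frac{\mathbb E[s(X)^2g'(X)^2;\,X<h]}{\mathbb E\,g(X)^2}.\tag{3.3}$$
The next theorem shows that, to leading order, no irregular configuration or fitted transformation can do better.

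THEOREM 3.2. *In the independent error model, $J$ attains its minimum $J_m$ on $\mathcal A_m$. Let $\mathcal M_m$ be the set of minimizing curves. Normalized minimizers of the stress satisfy*
$$S^2/\sigma^2\to J_m,\qquad \inf_{\gamma\in\mathcal M_m}\max_i|y_i-\gamma(t_i)|\to0$$
*in probability.*

3.3. *Horseshoes.* Bending flattens $g$ at long distances, where it then transmits less error. It also reduces the denominator of (3.3). The following theorem settles this competition in the main cases.

THEOREM 3.3. *Consider the independent error model with $h=\infty$.*

1. *Let $f=1$ and $s=1$. For every $m\ge2$, the set $\mathcal M_m$ consists of the plane circular arcs of angle $2\kappa_*$, where $\kappa_*$ is the unique minimizer on $(0,\pi/2]$ of*
$$\kappa^2\,\frac{\kappa^2+\sin^2\kappa}{\kappa^2-\sin^2\kappa}.\tag{3.4}$$
*Here $1.36<\kappa_*<1.37$ and $J_m\approx5.809$, whereas $J_1=6$.*
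2. *Let $f=1$ and let $s$ be nondecreasing. Every curve in $\mathcal M_2$ is a circular arc with angle in $[2\kappa_*,\pi]$.*
3. *For general $f$, suppose that $s(x)/x$ is nondecreasing, or that $s$ is nondecreasing and $f$ has kurtosis less than $3$. Then $J_m<J_1$ for all $m\ge2$, and $\mathcal M_2$ consists of circular arcs with angles bounded away from zero.*

Part 2 includes uniform data with any smooth concave transformation $\varphi$ allowed in (2.2) and additive errors of constant variance. Part 3 shows that errors proportional to distance produce a horseshoe for every latent density in the model.

**4. Connecting the theory to local information.** Theorem 3.3 confirms one reading of the textbook explanation: unreliable long distances bend the picture. On another reading, the horseshoe arises because long distances are unavailable. In our model, with the primary treatment of ties, the opposite is true.

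THEOREM 4.1. *Consider the independent error model with $f=1$, $s=1$ and $m=2$. Let $h_c\approx0.759$ be the root in $(0,1)$ of*
$$15h^3-20h^2-4h+8=0.$$
*If $h\le h_c$, then $\mathcal M_2$ consists of straight lines. If $h>h_c$, it consists of circular arcs with angles bounded away from zero.*

The proportion of pairs beyond $h_c$ is $(1-h_c)^2\approx0.058$. In the example of Section 1.1, a horizon that ties the largest 6% of the dissimilarities therefore makes the two-dimensional output consistent.

**Summary.** Under small errors, rank information determines a convex region of dimension two or more, and determines an interval only up to a screw line. Independent errors then select the minimizers of (3.3). For uniform data, no horizon and a nondecreasing error profile, the plane minimizers are horseshoes with angles between about $156^\circ$ and $180^\circ$. We have not treated large errors, the secondary treatment of ties, or the selection of a shape by dependent errors such as those of roll call data.

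## APPENDIX: PROOFS FOR SECTIONS 3 AND 4

We first classify exact solutions and prove Theorem 3.1 by compactness. Two lemmas then prepare the lower bound in Theorem 3.2. A total positivity argument gives Theorem 3.3, and Theorem 4.1 is a direct calculation. The letters $c,C$ denote positive constants independent of $n$.

For $k=1$, the first lemma is a local, finite-dimensional form of the theorem of von Neumann and Schoenberg (1941).

LEMMA A.1. *Let $\gamma:\overline\Omega\to\mathbb R^m$ be continuous and nonconstant. Suppose that $|\gamma(t)-\gamma(t')|=g(|t-t'|)$ whenever $|t-t'|<\bar h$. Then $\gamma$ is a screw line if $k=1$, and a similarity if $k\ge2$.*

PROOF. Put $F(z)=g(|z|)^2$, and take a ball $B\subset\Omega$ of diameter less than $\bar h$. For $\chi\in C_c^\infty(B)$ with $\int\chi=0$, and for $t\in B$,
$$\int F(t-t')\chi(t')\,dt'=\text{const}-2\gamma(t)\cdot\int\gamma\chi .$$
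The left side is smooth in $t$. The vectors $\int\gamma\chi$ span the directions of the affine hull of $\gamma(B)$. Hence $\gamma$ is smooth on $\Omega$, and $F$ is smooth near zero.

Let $k=1$. For nearby $t,t'$ we have $\gamma'(t)\cdot\gamma'(t')=F''(t-t')/2$. The Gram matrix of $\gamma',\dots,\gamma^{(m+1)}$ is therefore constant, and it is singular. So $\gamma'$ solves a linear differential equation with constant coefficients and extends to an exponential polynomial on $\mathbb R$.

By analyticity, $\gamma'(t)\cdot\gamma'(t')$ depends only on $t-t'$ everywhere. In particular $\gamma'$ is bounded, so $\gamma'(t)=\sum v_\omega e^{i\omega t}$ with real frequencies. Moreover, the bilinear products $v_\omega\cdot v_{\omega'}$ vanish unless $\omega+\omega'=0$. Taking real and imaginary parts and integrating gives a screw line.

Let $k\ge2$. The first case, applied to a segment, shows that $F$ agrees near zero with the entire function
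$$\tilde F(z)=a_0^2|z|^2+4\sum a_j^2\sin^2(\kappa_j|z|).$$
For fixed $t$, every derivative of $F$, evaluated at $t-t'$, is a linear combination of $1$, $|\gamma(t')|^2$ and the coordinates of $\gamma(t')$. Thus $Q(\partial_1)\tilde F=0$ for some nonzero polynomial $Q$.

By rotation, $Q(\theta\cdot\nabla)\tilde F=0$ for every unit vector $\theta$. The Fourier transform of the tempered distribution $\tilde F$ is then supported where $Q(i\theta\cdot\xi)=0$ for all $\theta$. Since $k\ge2$, this forces $\xi=0$. So $\tilde F$ is a polynomial, and hence equals $a_0^2|z|^2$. It follows that $\gamma$ is a similarity on small balls, and therefore on $\overline\Omega$. $\square$

PROOF OF THEOREM 3.1. It is enough to find the asserted limit along a subsequence of any given subsequence.

*Identifying the limit.* For $0<u<\bar h$, let
$$G_n(u)=\max\{\hat d_e:\delta_e\le u\},$$
with value zero if there is no such pair. Then $\hat d_e\le G_n(u)$ when $\delta_e\le u$, and $\hat d_e\ge G_n(u)$ otherwise. A positive proportion of pairs have $\delta_e>u$, and the mean square of $\hat d$ is bounded. Hence $G_n(u)$ is bounded in $n$. By Helly's theorem we may assume that $G_n$ converges to a nondecreasing function $g$ at its continuity points. By the normalization, we may also assume that the empirical law of $(t_i,y_i)$ converges weakly to a probability measure $\nu$.

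Take $(t,y)$ and $(t',y')$ in the support of $\nu$, and put $x=|t-t'|$. For every continuity point $u\in(0,\bar h)$,
$$|y-y'|\ge g(u)\ \text{ if }x>u,\qquad |y-y'|\le g(u)\ \text{ if }x<u.\tag{A-1}$$
Otherwise, by (2.1), small neighborhoods of these two points would supply a positive proportion of pairs with residuals bounded away from zero.

The first marginal of $\nu$ has no atoms. So the support contains arbitrarily close points with $t\ne t'$, and (A-1) gives $g(0+)=0$. The second inequality in (A-1) now shows that the support is the graph of a uniformly continuous map $\gamma$ on $\overline\Omega$. Applying (A-1) along a diameter shows that $g$ is continuous and extends continuously to $\bar h$. Consequently $|\gamma(t)-\gamma(t')|$ equals $g(x)$ for $x\le\bar h$, and is at least $g(h)$ for $x>h$. Also, $G_n\to g$ locally uniformly on $(0,\bar h)$.

*Mean square convergence.* We have $y_i-\gamma(t_i)\to0$ outside a vanishing proportion of indices. For every $i$ there are thus at least $cn$ indices $j$ with $\delta_{ij}\le\bar h/2$ and $|y_j|\le C$. Their fitted values are bounded, so
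$$\frac1n\sum_jr_{ij}^2\ge c(|y_i|-C)_+^2.\tag{A-2}$$
Averaging over $i$ gives $n^{-1}\sum(|y_i|-C)_+^2\to0$. The convergence therefore holds in mean square, and $\gamma$ is normalized. Lemma A.1 gives $\gamma\in\mathcal A_m$, which proves part 1.

*Uniform convergence.* By (2.1), the stress of the latent configuration tends to zero. Hence so does that of a minimizer $y$, and the preceding steps apply.

Let $b$ be the largest fitted value among pairs with $\delta_e<h$. Put
$$L_e(d)=(d-\hat d_e)^2\ \text{ if }\delta_e<h,\qquad L_e(d)=(b-d)_+^2\ \text{ if }\delta_e=h.$$
Keep these functions and the minimal stress $S$ fixed. Then $\sum_e[L_e(d_e)-S^2d_e^2]$ is nonnegative for every configuration and vanishes at $y$. Moving the single point $y_i$ to $\gamma(t_i)$ therefore gives, with $Y=\max|y_j|$,
$$\frac1n\sum_jr_{ij}^2\le\frac1n\sum_jL_{ij}(|\gamma(t_i)-y_j|)+CS^2(1+Y^2).\tag{A-3}$$

Every summand on the right is at most $C(1+Y^2)$. All but $o(n)$ of them tend to zero, uniformly in $i$. For $x_{ij}<\bar h$, this follows from (2.1) and the convergence of $G_n$. For $x_{ij}>h$, it follows from $\limsup b\le g(h)$, which is forced by the pairs just beyond the horizon. Pairs with $x_{ij}$ near $\bar h$ form a uniformly small proportion of each row, because the latent law has a density.

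The right side of (A-3) is thus $o(1)(1+Y^2)$. By (A-2), $Y$ is bounded. Hence $\max_in^{-1}\sum_jr_{ij}^2\to0$. If $(t_{i_n},y_{i_n})\to(t,z)$ along a subsequence, it follows that $|z-\gamma(t')|=g(|t-t'|)$ for $t'$ near $t$. Letting $t'\to t$ gives $z=\gamma(t)$, which proves part 2. $\square$

We turn to the independent error model. The lower bound on stress will come from correlating the residuals with the errors. Let $p$ be the density of $X$, which is continuous and positive on $(0,1)$. Set
$$\eta=\max(\sigma^{2/3},\,C_0\log n/n),$$
with $C_0$ large. Then $\eta\to0$ and $\sigma=o(\eta)$, and in both designs
$$\frac{\eta\log n}{n\sigma}\to0.\tag{A-4}$$

Fix $[\alpha,\beta]\subset(0,\bar h)$, a nonzero continuous function $\psi$ supported in $(\alpha,\beta)$, and a large number $K$. Divide $[\alpha,\beta]$ into *windows* of equal length $\ell=o(\sigma)$. Choose $\ell$ so that $n^2\ell/\log^2n\to\infty$, and also $n\ell\to\infty$ under equal spacing. Let
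$$\mathcal P=\{e:x_e\in[\alpha,\beta],\ |\varepsilon_e|\le K\}.$$

For arrays indexed by $\mathcal P$, inner products and norms give weight $1/N$ to each pair. Let $\Pi$ be the orthogonal projection that averages over the pairs whose $x_e$ lie in the same window. Let $\tilde x_e$ be the left endpoint of that window. Finally, put
$$\pi_K=\mathbb P(|\varepsilon|\le K),\qquad v_K=\pi_K\operatorname{Var}(\varepsilon\mid|\varepsilon|\le K),$$
$$\zeta_e=\psi(x_e)\big(\varepsilon_e-\mathbb E[\varepsilon\mid|\varepsilon|\le K]\big).$$

LEMMA A.2. *The following statements hold with probability tending to one, the $o(1)$ terms being uniform.*

1. *Every subinterval of $[0,1]$ of length $\eta$ contains between $c\eta n$ and $C\eta n$ latent points $t_j$. For each $i$, only a proportion $o(1)$ of these have $|\Delta_{ij}-x_{ij}|>\eta$.*
2. *The window containing $u$ holds $(1+o(1))\pi_Kp(u)N\ell$ pairs of $\mathcal P$. Also $\|\Pi\zeta\|_\infty=o(1)$ and $\|\zeta\|_2^2=v_K\int\psi^2p+o(1)$.*
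3. *For all $u$,*
$$\big\langle\zeta,\ \mathbf 1_{\{\Delta\ge u\}}-\mathbf 1_{\{\tilde x\ge u\}}\big\rangle=\sigma\big(v_K\psi(u)s(u)p(u)+o(1)\big),$$
*and the left side vanishes for $u\notin[\alpha,\beta]$.*
4. *Every configuration with $\max|y_i|\le n$ satisfies*
$$|\langle\zeta,d-\Pi d\rangle|\le C\|d-\Pi d\|_2\sqrt{\log n/n}+C\ell .$$

PROOF. Part 1 follows from Chernoff's bound. For its second assertion, there are polynomially many sets of pairs to consider, and each has at least $c\log n$ members. Each pair independently has $|\Delta_e-x_e|>\eta$ with probability $o(1)$, by (2.3).

For part 2, first count all pairs with $x_e$ in a window $W$. Under equal spacing the count is immediate from $n\ell\to\infty$. Under random sampling, reveal the points in turn and put
$$\xi_j=\#\{i<j:|t_i-t_j|\in W\}.$$
Stop if some interval of length $\ell$ contains more than $C(n\ell+\log n)$ revealed points, an event of probability $o(1)$. Until then $\xi_j\le b:=2C(n\ell+\log n)$. Extending $f$ by zero, the conditional mean of $\xi_j$ is
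$$\sum_{i<j}\int_W[f(t_i+x)+f(t_i-x)]\,dx=\ell\big(jp(u)+o(n)\big).$$
This holds uniformly in $j$ and $W$ by the Glivenko–Cantelli theorem. Bernstein's inequality for martingales [Freedman (1975)] bounds the probability of a fixed relative deviation of $\sum\xi_j$ by $2\exp(-cN\ell/b)$. Since $N\ell/b\gg\log n$, we can sum over windows. Chernoff's bound handles the restriction to $|\varepsilon_e|\le K$.

Now condition on the positions and on $\mathcal P$. The $\zeta_e$ are independent, centered and bounded, so Hoeffding's inequality completes part 2.

In part 3, only the $O(\sigma N)$ pairs with $|x_e-u|\le C\sigma$ contribute. Fix a value $\varepsilon$ of the error. By (2.3), the difference of indicators equals $\operatorname{sgn}\varepsilon$ when $x_e$ is between $u$ and $u-\sigma s(u)\varepsilon$, and is zero otherwise. The only exceptions lie within $o(\sigma)$ of these endpoints. Part 2 then shows that the conditional expectation has the stated value.

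A deviation of $a\sigma$ has probability at most $2\exp(-ca^2\sigma N)$, so the estimate holds at all window endpoints. As $u$ crosses one window, the only terms that change have $\Delta_e$ or $\tilde x_e$ in its closure. Their expected number is $o(\sigma N)$ by (2.3) and part 2. By Hoeffding's inequality their actual number is also $o(\sigma N)$, uniformly over windows. This proves part 3.

For part 4, round all coordinates to multiples of $\ell$. This changes distances by $O(\ell)$ and leaves at most $\exp(Cn\log n)$ configurations. For each of them, $\langle\zeta,d-\Pi d\rangle$ is sub-Gaussian with variance parameter $C\|d-\Pi d\|_2^2/N$. A union bound finishes the proof. $\square$

A fitted transformation could avoid most errors by rising in a few steep steps. The next lemma excludes this, using the low rank of a matrix of squared distances. There are almost surely no ties below the horizon, so $\hat d_e=G_n(\Delta_e)$ whenever $0<\Delta_e<\bar h$.

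LEMMA A.3. *Suppose that part 1 of Lemma A.2 holds. Consider uniformly bounded normalized configurations with $S=O(\sigma)$, and suppose that $G_n$ converges to a positive function on $(0,\bar h)$. Then*
$$G_n(u+\eta)-G_n(u)\le C\eta$$
*uniformly for $u$ in any compact subinterval of $(0,\bar h)$.*

PROOF. Let $c_0$ be half the distance from the subinterval to $\{0,\bar h\}$. Choose a random triple of indices $(a,b,b')$ as follows. Take $a$ uniformly among the indices with $t_a\in[0,c_0]$. Then take $b$ and $b'$ uniformly subject to
$$t_b-t_a\in[u-2\eta,u-\eta],\qquad t_{b'}-t_a\in[u+2\eta,u+3\eta].$$
From $m+2$ independent triples form the square matrix
$$E_{ij}=|y_{a_i}-y_{b_j'}|^2-|y_{a_i}-y_{b_j}|^2 .$$
Each column is an affine function of $y_{a_i}$. So $E$ has rank at most $m+1$ and is singular.

Each pair of indices appearing in $E$ takes any given value with probability at most $C/(\eta n^2)$. Its residual therefore has mean square at most $C\sigma^2/\eta\le C\eta^2$. With probability $1-o(1)$, all these pairs also satisfy $|\Delta_e-x_e|\le\eta$.

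On that event, for $i\ne j$, the two fitted values belonging to $E_{ij}$ differ by at most
$$G_n(w+4\eta)-G_n(w-4\eta),\qquad w=u+t_{a_j}-t_{a_i}.$$
The variable $w$ falls in any interval of length $\eta$ with probability at most $C\eta$. Since $G_n$ is bounded and monotone, this difference has mean at most $C\eta$.

By Markov's inequality, some choice of the triples satisfies
$$|E_{ij}|\le C\eta\quad(i\ne j),\qquad E_{ii}\ge G_n(u+\eta)^2-G_n(u)^2-C\eta$$
for all $i,j$. A singular matrix cannot be strictly diagonally dominant. Hence $G_n(u+\eta)^2-G_n(u)^2\le C\eta$. The result follows because $G_n(u)\ge c$. $\square$

PROOF OF THEOREM 3.2. *Upper bound.* Fix $\gamma\in\mathcal A_m$. Its chord function $g$ is smooth on $[0,1]$ and positive on $(0,1]$. Use the configuration $\gamma(t_i)$. If $\delta_e<h$, fit the value of $g$ at the point of $[0,\bar h]$ nearest to $\Delta_e$. If $\delta_e=h$, fit $\max(d_e,g(h))$.

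These fitted values are allowed in (1.1). By (2.3), their residuals are at most $C\sigma|\varepsilon_e|$ in absolute value. For bounded errors, and for $x_e$ away from $0$, $h$ and $1$, the residuals equal
$$-\sigma s(x_e)g'(x_e)\varepsilon_e\mathbf 1_{\{x_e<h\}}+o(\sigma).$$
The law of large numbers shows that the minimal stress satisfies
$$S^2/\sigma^2\le\inf_{\mathcal A_m}J+o_{\mathbb P}(1).\tag{A-5}$$

*Lower bound.* From any subsequence, extract one along which (A-5), the weak convergence of the positions, and Lemma A.2 hold almost surely. We arrange this for all large integers $K$, all rational $\alpha,\beta$, and a countable family of functions $\psi$ dense in $L^2((0,\bar h),p\,dx)$. Fix such an outcome.

Part 1 of Lemma A.2 implies (2.1). By the proof of Theorem 3.1, every further subsequence has a subsequence along which the minimizers converge uniformly to some $\gamma\in\mathcal A_m$, with $G_n\to g$. Lemma A.3 applies along it.

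For $e\in\mathcal P$, put $\tilde G_e=G_n(\tilde x_e)$. Then
$$|\hat d_e-\tilde G_e|\le\omega_e:=G_n(x_e+C\sigma)-G_n(x_e-C\sigma).$$
Integrating the window counts against $dG_n$ gives $\|\omega\|_1\le C\sigma$. Lemma A.3 gives $\|\omega\|_\infty\le C\eta$. Since $\|r\|_2\le C\sigma$ and $\Pi\tilde G=\tilde G$, we obtain
$$\|d-\tilde G\|_1\le C\sigma,\qquad\|d-\Pi d\|_2^2\le\|d-\tilde G\|_2^2\le C\sigma\eta.\tag{A-6}$$

Now write
$$\langle\zeta,r\rangle=\langle\zeta,d-\Pi d\rangle+\langle\Pi\zeta,d-\tilde G\rangle-\langle\zeta,\hat d-\tilde G\rangle .$$
The first term is $o(\sigma)$ by (A-4), (A-6) and part 4 of Lemma A.2. The second is $o(\sigma)$ by (A-6) and part 2. For the third, note that
$$\hat d_e-\tilde G_e=\int\big(\mathbf 1_{\{\Delta_e\ge u\}}-\mathbf 1_{\{\tilde x_e\ge u\}}\big)\,dG_n(u).$$
Part 3 and the convergence of $G_n$ give
$$\sigma^{-1}\langle\zeta,r\rangle\to-v_K\int\psi\,s\,g'\,p .$$
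By the Cauchy–Schwarz inequality,
$$\liminf\frac{S^2}{\sigma^2}\ge v_K\frac{\big(\int\psi\,s\,g'\,p\big)^2}{\int\psi^2p}.$$

Let $K\to\infty$, and let $\psi$ approach $sg'$ on $(0,\bar h)$. The right side tends to $J(\gamma)$. Comparison with (A-5) shows that $\gamma$ minimizes $J$ and that $S^2/\sigma^2\to J_m$. Since the subsequences were arbitrary, the theorem follows. $\square$

To compare an arc with all screw lines we use the following criterion [Karlin (1968), Chapter 2, Theorem 2.6]. Let $R(a,b)$ be smooth on a product of intervals. Suppose that
$$\det(\partial_a^i\partial_b^jR)_{0\le i,j<q}>0\qquad\text{for }q=1,2,3.$$
Then every determinant $\det R(a_i,b_j)$ of order at most three, with increasing arguments, is positive. This remains true when rows with repeated arguments are replaced by successive derivatives.

LEMMA A.4. *Let $\rho$ be continuous and not identically zero on $(0,1)$, with at most two sign changes and $\int_0^1 x^2|\rho|<\infty$. Then*
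$$\kappa\mapsto\int_0^1\rho(x)\sin^2\kappa x\,dx$$
*cannot have both a double zero and another zero in $(0,\pi)$.*

PROOF. Put $F(a)=\sin^2(e^a)$ for $a<\log\pi$, and $H_q=\det(F^{(i+j)})_{0\le i,j<q}$. Sylvester's identity gives
$$H_2=F^2(\log F)'',\qquad FH_3=H_2^2(\log|H_2|)''.$$
By the product formula for the sine, $(\log F)''=-2L$, where
$$L=\sum_{j\ge1}L_j,\qquad L_j=\frac{4z_j}{(1-z_j)^2},\qquad z_j=\frac{e^{2a}}{j^2\pi^2}.$$
Thus $H_2<0$, and $H_3$ has the sign of $(\log L)''-4L$.

Let $w_j=L_j/L$ and $\mu_j=(\log L_j)'=2(1+z_j)/(1-z_j)$. Then $\mu_j'=2L_j$ and $\mu_j^2=4+4L_j$. For $i<j$ we have $(\mu_i-\mu_j)^2\le\mu_i^2-\mu_j^2\le4Lw_i$. Consequently,
$$(\log L)''=2\sum_jw_jL_j+\sum_{i<j}w_iw_j(\mu_i-\mu_j)^2\le2L+4L\sum_iw_i^2(1-w_i)\le3L.$$
So $H_3<0$, and the criterion applies to $R(a,b)=F(a-b)$ with $a=\log\kappa$ and $b=-\log x$.

For distinct $\kappa,\kappa'\in(0,\pi)$, the functions $\sin^2\kappa x$, $\partial_\kappa\sin^2\kappa x$ and $\sin^2\kappa'x$ therefore form a Chebyshev system on $(0,1)$. So do the first one and the first two. Some nonzero combination of them changes sign exactly where $\rho$ does. Hence $\rho$ is not orthogonal to all three. $\square$

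PROOF OF THEOREM 3.3. Write $J(\kappa)$ for the value of $J$ on the arc (3.2).

*Part 1.* Here $p(x)=2(1-x)$ and $\mathbb E\cos2\kappa X=\kappa^{-2}\sin^2\kappa$. So $J(\kappa)$ is given by (3.4), and $J(0)=6$. Equivalently,
$$J(\kappa)=\kappa^2+2/V(\kappa),\qquad V(\kappa)=\csc^2\kappa-\kappa^{-2}.$$
The derivative $J'$ has the sign of $\kappa V^2-V'$. To five decimal places:

| $\kappa$ | $V$ | $\kappa V^2$ | $V'$ |
|---|---|---|---|
| 1.36 | 0.50513 | 0.34701 | 0.34754 |
| 1.37 | 0.50863 | 0.35443 | 0.35386 |

There is thus a critical point $\kappa_*\in(1.36,1.37)$. We show that its arc is the unique minimizer, up to congruence, in every dimension $m\ge2$.

Put $\lambda=J(\kappa_*)$ and $B=\lambda-\kappa_*^2=2/V(\kappa_*)$. Since $V$ increases, $3<B<4$. Define
$$u(x)=\kappa_*\cot\kappa_*x,\qquad\rho(x)=u(x)-B(1-x).$$
Let $g$ be smooth with $g(0)=0$. Integration by parts and the identity $u'+u^2=-\kappa_*^2$ give
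$$\int_0^1(1-x)(g'^2-\lambda g^2)=\int_0^1(1-x)(g'-ug)^2+\int_0^1\rho g^2.\tag{A-7}$$

We claim that
$$\Psi(\kappa):=\int_0^1\rho(x)\sin^2\kappa x\,dx\ge0\qquad\text{for all }\kappa>0.\tag{A-8}$$
Granting this, $\int\rho x^2=\lim_{\kappa\to0}\Psi(\kappa)/\kappa^2\ge0$ as well. By (3.1), the last term of (A-7) is then nonnegative for every screw line. Thus $J\ge\lambda$ on $\mathcal A_m$. Equality forces $g'=ug$, so $g$ is proportional to $\sin\kappa_*x$. A curve is determined up to congruence by its distances, and part 1 follows.

To prove (A-8), first suppose that $\omega=2\kappa\ge2\pi$. The function $v(x)=1/x-u(x)$ has a power series with nonnegative coefficients and $v(0)=0$. Two integrations by parts, using $v''\ge0$, give
$$\int_0^1v(x)\cos\omega x\,dx\ge v(1)\frac{\sin\omega}{\omega}-v'(1)\frac{1-\cos\omega}{\omega^2}.$$
Therefore
$$2\Psi(\kappa)\ge\int_0^\omega\frac{1-\cos z}{z}\,dz-\int_0^1v-\frac B2+v(1)\frac{\sin\omega}{\omega}+(B-v'(1))\frac{1-\cos\omega}{\omega^2}.$$
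The first integral is at least its value at $2\pi$, which is $2.4376\ldots$. The bounds on $\kappa_*$ give
$$\int_0^1v=\log\frac{\kappa_*}{\sin\kappa_*}<0.34,\qquad v(1)<0.73,\qquad v'(1)=\kappa_*^2V(\kappa_*)<1.$$
Also $\sin\omega/\omega\ge-1/(3\pi)$ for $\omega\ge2\pi$. Hence
$$2\Psi(\kappa)>2.43-0.34-2-0.08>0\qquad(\kappa\ge\pi).$$

Next, substitute $g=\sin\kappa x$ in (A-7). The left side is $O((\kappa-\kappa_*)^2)$ because $\kappa_*$ is critical, and so is the first term on the right. Thus $\Psi$ has a double zero at $\kappa_*$. The function $\rho$ is strictly convex, so it has at most two sign changes. By Lemma A.4, $\Psi$ has no other zero in $(0,\pi)$.

The zero at $\kappa_*$ has order exactly two. Indeed, the criterion preceding Lemma A.4 also makes $\sin^2\kappa x$ and its first two $\kappa$-derivatives a Chebyshev system, to which $\rho$ cannot be orthogonal. So $\Psi$ does not change sign on $(0,\pi)$. Since $\Psi(\pi)>0$, (A-8) follows.

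*Part 2.* For a general profile, $J(\kappa)$ is (3.4) multiplied by
$$W(\kappa)=\frac{\mathbb E[s(X)^2\cos^2\kappa X]}{\mathbb E\cos^2\kappa X}.$$
Under the law of $X$ reweighted by $\cos^2\kappa X$, we have
$$W'(\kappa)=-2\operatorname{Cov}\big(s(X)^2,\ X\tan\kappa X\big)\le0\qquad(0<\kappa<\pi/2),$$
because both functions are nondecreasing. Together with part 1, this gives $J(\kappa)>J(\kappa_*)$ for $\kappa<\kappa_*$.

*Part 3.* We have
$$\frac{J(\kappa)}{J(0)}=\frac{\mathbb E[s(X)^2\cos^2\kappa X]}{\mathbb E\,s(X)^2}\cdot\frac{\kappa^2\,\mathbb EX^2}{\mathbb E\sin^2\kappa X}.\tag{A-9}$$
If $s(x)/x$ is nondecreasing, Chebyshev's covariance inequality bounds the first factor by $\mathbb E[X^2\cos^2\kappa X]/\mathbb EX^2$. Since $z\cos z<\sin z$ on $(0,\pi/2]$, the product is less than one.

In the other case, expand (A-9) as
$$1-\kappa^2\left(\frac{\mathbb E[s(X)^2X^2]}{\mathbb E\,s(X)^2}-\frac{\mathbb EX^4}{3\,\mathbb EX^2}\right)+O(\kappa^4).$$
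The first fraction is at least $\mathbb EX^2$ when $s$ is nondecreasing. If $f$ has central moments $\mu_2,\mu_4$, then $\mathbb EX^2=2\mu_2$ and $\mathbb EX^4=2\mu_4+6\mu_2^2$. The bracket is therefore positive when $\mu_4<3\mu_2^2$.

In either case $J_m\le J_2<J(0)=J_1$. By continuity of $J(\kappa)$, the minimizing angles stay away from zero. $\square$

PROOF OF THEOREM 4.1. Here $J(\kappa)/J(0)=A_h(\kappa)/D(\kappa)$, where
$$A_h(\kappa)=\mathbb E[\cos^2\kappa X\mid X<h],\qquad D(\kappa)=6\kappa^{-2}\,\mathbb E\sin^2\kappa X.$$
Put $M_j(h)=\mathbb E[X^j\mid X<h]$, which is strictly increasing for $h\le1$. Taylor's inequalities for the cosine give
$$A_h\ge1-M_2\kappa^2+\tfrac13M_4\kappa^4-\tfrac2{45}M_6\kappa^6,\qquad D\le1-\tfrac2{15}\kappa^2+\tfrac1{105}\kappa^4 .$$
Both are equalities up to $O(\kappa^6)$. For $h\le1$,
$$M_2(h)=\frac{h^2(4-3h)}{6(2-h)}.$$
This equals $2/15$ exactly at $h_c$, and $0.75<h_c<0.76$. If $h>h_c$, then $J(\kappa)<J(0)$ for small positive $\kappa$, which proves the second assertion.

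Suppose that $h\le h_c$. If $0<\kappa\le2$, then $\kappa h_c<\pi/2$, so $A_h\ge A_{h_c}$. Direct integration gives $M_4(0.75)>0.0375$ and $M_6(0.76)<0.015$. Hence
$$A_h-D\ge\kappa^4\left(\frac1{80}-\frac1{105}-\frac{\kappa^2}{1500}\right)>0.$$

If $2<\kappa\le\pi/(1+h)$, then $\kappa h<\pi-2$. Since $p$ decreases, $A_h$ is at least the average of $\cos^2$ over $[0,\pi-2]$, which exceeds $0.66$. On the other hand, $D$ decreases on $[0,\pi]$ and $D(2)<0.60$. Thus $J(\kappa)>J(0)$ for every admissible $\kappa>0$. $\square$
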